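# Factor Graph Margin Bounds Based on a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the margin bounds for structured prediction of Cortes, Kuznetsov, Mohri and Yang (2016). It covers arbitrary bounded losses, hypothesis sets and factor graphs, with additive or multiplicative margins. The proof follows one supermartingale, which starts at the factor graph complexity and ends at the largest generalization gap. It requires no symmetrization, contraction inequality or Khintchine inequality, and its only outside ingredient is Hoeffding's lemma. It also lowers the constant $4\sqrt2$ to $4$, which we show to be optimal. The guarantees for Voted Risk Minimization follow as a consequence.

## 1 Introduction

In tagging, parsing and image segmentation, a predictor chooses among exponentially many outputs by maximizing a sum of local scores. A useful learning guarantee for such tasks should depend on the local scores rather than on the number of outputs.

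Early guarantees concerned the Hamming loss with particular graphs (Taskar et al., 2003) or randomized linear predictors (McAllester, 2007). Cortes et al. (2016) introduced the factor graph Rademacher complexity. Their main result, Theorem 1 of that paper, is a margin bound free of these restrictions. Its proof combines McDiarmid's inequality, symmetrization, Talagrand's contraction lemma and a vector contraction inequality. The last of these, obtained independently by Maurer (2016), takes its constant from the sharp Khintchine inequality of Szarek (1976). Later work improved the dependence on the number of labels through bounds of a different form (Mustafa et al., 2021; Li and Liu, 2021).

We show that this chain of tools can be replaced by two lemmas of a few lines each. The first exchanges the centered loss of one example directly for its randomly signed factor scores. The second verifies the hypothesis of the first by a majority vote among the signs. A single pass through the sample then gives the high-probability bound.

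Section 2 fixes the notation. Section 3 states the bounds and compares the proof with earlier ones, and Section 4 treats ensembles. Complete proofs are in Appendix A.

## 2 Preliminaries

We work in the setting of Cortes et al. (2016), with an input space $\mathcal X$ and an output space $\mathcal Y$ having at least two elements.

**Loss functions.** The loss $\mathsf L\colon\mathcal Y\times\mathcal Y\to\mathbb R_+$ vanishes exactly on the diagonal, and $M=\sup\mathsf L$ is finite.

**Scoring functions and factor graphs.** Each example $z=(x,y)$ has a factor graph with a finite set of factors $F_z$. A factor $f$ sees the part $y'_f$ of an output $y'$, which lies in a finite set $\mathcal Y_f$. Each hypothesis $h\in\mathcal H$ comes with a decomposition
$$h(x,y')=\sum_{f\in F_z}h_f(x,y'_f),$$
and predicts $\mathsf h(x)\in\operatorname{argmax}_{y'}h(x,y')$, with any rule for ties. The graphs need not have bounded size, the scores need not be bounded, and $\mathcal Y$ may be infinite.

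**Learning scenario.** The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $\mathcal D$. The generalization error is $R(h)=\mathbb E_{(x,y)\sim\mathcal D}[\mathsf L(\mathsf h(x),y)]$. As usual, the suprema that appear are assumed to be measurable.

## 3 General learning bounds for structured prediction

### 3.1 Complexity measure

Given $z=(x,y)$, let $\epsilon=(\epsilon_{f,u})_{f\in F_z,\,u\in\mathcal Y_f}$ be independent uniform signs, and write
$$N_h(z,\epsilon)=\sqrt{|F_z|}\sum_{f\in F_z}\sum_{u\in\mathcal Y_f}\epsilon_{f,u}\,h_f(x,u).$$
With an independent sign vector $\epsilon_i$ for each example, the empirical and expected *factor graph Rademacher complexities* are
$$\widehat{\mathfrak R}^G_S(\mathcal H)=\frac1m\,\mathbb E_{\epsilon_1,\dots,\epsilon_m}\sup_{h\in\mathcal H}\sum_{i=1}^mN_h(z_i,\epsilon_i),\qquad \mathfrak R^G_m(\mathcal H)=\mathbb E_S\,\widehat{\mathfrak R}^G_S(\mathcal H).$$
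Both lie in $[0,\infty]$, since each $N_h$ has mean zero over the signs.

### 3.2 Generalization bounds

Let $\Phi^*(r)=\min(M,\max(0,r))$. For $\rho>0$, the additive and multiplicative margin losses of $h$ at $z=(x,y)$ both have the form
$$\ell_h(z)=\Phi^*\Big(\sup_{y'\ne y}\Big\{\mathsf L(y',y)+\lambda(y',y)\big[h(x,y')-h(x,y)\big]\Big\}\Big).\tag{1}$$
In the additive case $\lambda=1/\rho$, and in the multiplicative case $\lambda=\mathsf L/\rho$. Thus $0\le\lambda\le\mu$, where $\mu=1/\rho$ and $\mu=M/\rho$ respectively. We write $R^{\rm add}_\rho(h)$ and $R^{\rm mult}_\rho(h)$ for the expectations of these losses, and $\widehat R^{\rm add}_{S,\rho}(h)$ and $\widehat R^{\rm mult}_{S,\rho}(h)$ for their averages over $S$.

**Theorem 1.** *Let $\rho>0$ and $\delta\in(0,1)$. Each of the two lines below holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$:*
$$R(h)\le R^{\rm add}_\rho(h)\le\widehat R^{\rm add}_{S,\rho}(h)+\frac4\rho\,\mathfrak R^G_m(\mathcal H)+M\sqrt{\frac{\log(1/\delta)}{2m}},$$
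$$R(h)\le R^{\rm mult}_\rho(h)\le\widehat R^{\rm mult}_{S,\rho}(h)+\frac{4M}\rho\,\mathfrak R^G_m(\mathcal H)+M\sqrt{\frac{\log(1/\delta)}{2m}}.$$

This is Theorem 1 of Cortes et al. (2016) with $4$ in place of $4\sqrt2$. It is proved in Appendices A.1–A.3. As in the original proof, the two lines are separate probability statements. Appendix A.4 shows that they must be, and proves the following.

**Proposition 2.** *In neither line of Theorem 1 can $4$ be replaced by a smaller constant, even for binary classification.*

### 3.3 Comparisons

**Earlier proofs.** The shortest route to the original theorem that we know from published tools bounds the Lipschitz constant of the whole margin loss, as in Mustafa et al. (2021, Lemma 1), and applies Maurer's inequality once. This avoids Talagrand's lemma, but it still goes through the sample three times: for concentration, for symmetrization and for contraction.

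| Task | Contraction proof | Present proof |
|---|---|---|
| Pass from losses to signed scores | Ghost sample, scalar signs, then vector contraction by induction | Lemma 4 |
| Bound a signed sum from below | Khintchine's inequality for arbitrary weights | One binomial probability (Lemma 5) |
| Obtain high probability | McDiarmid's inequality, as a separate step | Hoeffding's lemma, in the same pass |

The gain of $\sqrt2$ has a simple source: a difference of two scores involves at most $2|F_z|$ coordinates. Combined with Szarek's theorem, this observation would also give the constant $4$ by contraction. Here it makes Szarek's theorem unnecessary, because these coordinates all have weight $\pm1$.

**Origins of the ideas.** Freezing all examples but one and comparing two hypotheses is the method of Meir and Zhang (2003), also used by Maurer (2016) and Cortes et al. (2016). Potentials that combine past losses with random future signs are the relaxations of online learning (Rakhlin et al., 2012; Rakhlin and Sridharan, 2015). Those works also split a supremum into halves, after symmetrizing. The computation in Lemma 5 is the classical one for the degree-one Fourier coefficients of majority (see O'Donnell, 2014). The exponential moment argument is that of Azuma (1967) and McDiarmid (1989). Our contribution is the direct comparison in Lemma 4 and the resulting one-pass proof.

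## 4 Voted Risk Minimization

Cortes et al. (2016, Theorem 3) use their margin bound to derive a guarantee for ensembles, and we record the corresponding consequence of Theorem 1.

Let $|\mathcal Y|=c<\infty$, and let $H_1,\dots,H_p$, $p\ge2$, be hypothesis sets decomposed along the same factor graphs. We take their scores in $[0,1]$, a normalization that the original proof uses implicitly when it applies Hoeffding's inequality. Let $\ell^\tau_h$ be either loss (1) with $\tau\rho$ added inside the square brackets, and let $\widehat R_{S,\rho,\tau}(h)$ be its average over $S$.

**Theorem 3.** *Let $\rho>0$ and $\delta\in(0,1)$. Suppose that $c^2\rho^2m>4\log p$, and set $n=\big\lceil\frac4{\rho^2}\log\frac{c^2\rho^2m}{4\log p}\big\rceil$. With probability at least $1-\delta$, every convex combination $\varphi=\sum_t\alpha_th_t$ with $h_t\in H_{k_t}$ satisfies*
$$R(\varphi)\le\widehat R_{S,\rho,1}(\varphi)+4\mu\sum_t\alpha_t\,\mathfrak R^G_m(H_{k_t})+\frac{2M}\rho\sqrt{\frac{\log p}m}+M\sqrt{\frac{n\log p+\log(1/\delta)}{2m}}.$$

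The condition on $m$ excludes only a vacuous case, since otherwise the third term already exceeds $M$. The proof is in Appendix A.5.

## 5 Conclusion

The factor graph margin bounds follow, with the optimal constant, from an identity for the maximum of two numbers, a binomial probability and Hoeffding's lemma. The factor graph enters only through Lemma 5. The same proof therefore applies to any complexity measure defined by centered noise that satisfies condition (2) below.

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.
- C. Cortes, V. Kuznetsov, M. Mohri and S. Yang. Structured prediction theory based on factor graph complexity. *NIPS*, 2016. arXiv:1605.06443.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- S. Li and Y. Liu. Towards sharper generalization bounds for structured prediction. *NeurIPS*, 2021.
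- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.
- D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*, MIT Press, 2007.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- W. Mustafa, Y. Lei, A. Ledent and M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021. arXiv:2106.00115.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.
- A. Rakhlin and K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. arXiv:1503.01212, 2015.
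- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- B. Taskar, C. Guestrin and D. Koller. Max-margin Markov networks. *NIPS*, 2003.

## A Proofs

Appendices A.1–A.3 contain the whole proof of Theorem 1. It uses **Hoeffding's lemma** (Hoeffding, 1963): if a random variable $Z$ takes values in an interval of length $M$, then $\mathbb E\,e^{tZ}\le e^{t\,\mathbb EZ+t^2M^2/8}$ for all $t>0$.

### A.1 Replacement lemma

**Lemma 4.** *For $h\in\mathcal H$, let $\ell_h$ take values in $[0,M]$, let $\bar\ell_h=\mathbb E_z\,\ell_h(z)$, and let $W_h(z,\epsilon)$ have mean zero over $\epsilon$ for each $z$. Suppose that, for all $g,h\in\mathcal H$ and all $z$,*
$$\ell_g(z)-\ell_h(z)\le\tfrac12\,\mathbb E_\epsilon\big|W_g(z,\epsilon)-W_h(z,\epsilon)\big|.\tag{2}$$
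*Then, for any real numbers $(U_h)_{h\in\mathcal H}$,*
$$\mathbb E_z\sup_h\big[U_h+\bar\ell_h-\ell_h(z)\big]\le\mathbb E_z\,\mathbb E_\epsilon\sup_h\big[U_h+W_h(z,\epsilon)\big].$$

*Proof.* Let $A(z)=\mathbb E_\epsilon\sup_h[U_h+W_h(z,\epsilon)]$. Fix $z,g,h$, and for each $\epsilon$ choose whichever of $g,h$ has the larger $W$, breaking ties by a fair coin. If $\pi$ is the probability of choosing $g$, then the identity $\max(a,b)=\frac12(a+b+|a-b|)$ gives
$$A(z)\ge\pi U_g+(1-\pi)U_h+\tfrac12\,\mathbb E_\epsilon|W_g-W_h|.$$
To obtain equal weights we need $\pi=\frac12$. **We therefore require, as part of the hypotheses of this lemma and of the remark in Section 5, that the noise be odd in the signs:** $W_h(z,-\epsilon)=-W_h(z,\epsilon)$. This implies the mean-zero condition and holds for every multiple of $N_h$. Replacing $\epsilon$ by $-\epsilon$ then exchanges the two choices, so $\pi=\frac12$, and (2) gives
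$$A(z)\ge\big[\tfrac12U_g+\ell_g(z)\big]+\big[\tfrac12U_h-\ell_h(z)\big].\tag{3}$$
Take the supremum over $h$, then the expectation over $z$, and only then the supremum over $g$:
$$\mathbb E_zA(z)\ge\sup_g\big[\tfrac12U_g+\bar\ell_g\big]+\mathbb E_z\sup_h\big[\tfrac12U_h-\ell_h(z)\big]\ge\mathbb E_z\sup_h\big[U_h+\bar\ell_h-\ell_h(z)\big].\qquad\square$$

### A.2 Majority lemma

**Lemma 5.** *Let $z=(x,y)$, and let $w$ be a scoring function decomposed along $F_z$. For every output $y'$,*
$$|w(x,y')-w(x,y)|\le2\,\mathbb E_\epsilon|N_w(z,\epsilon)|.$$

*Proof.* Put $v_{f,u}=w_f(x,u)$ and $a_{f,u}=1_{u=y'_f}-1_{u=y_f}$, so that the left-hand side is $|a\cdot v|$. The vector $a$ has $2n$ nonzero entries, all $\pm1$, where $n\le|F_z|$ counts the factors with $y'_f\ne y_f$. We may assume $n\ge1$.

Let $s=\operatorname{sgn}(a\cdot\epsilon)$, with $\operatorname{sgn}0=0$. If $a_j=0$, then $\mathbb E[s\,\epsilon_j]=0$. Otherwise $B=a\cdot\epsilon-a_j\epsilon_j$ is a sum of $2n-1$ independent signs, and
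$$\mathbb E[s\,a_j\epsilon_j]=\tfrac12\,\mathbb E\big[\operatorname{sgn}(B+1)-\operatorname{sgn}(B-1)\big]=\Pr[B=1]=\binom{2n}n4^{-n}=:q.$$
Hence $\mathbb E[s\,\epsilon]=qa$, and
$$q\,|a\cdot v|=\big|\mathbb E[s\,(\epsilon\cdot v)]\big|\le\mathbb E|\epsilon\cdot v|.$$
Finally,
$$q^2=\prod_{k=1}^n\Big(1-\frac1{2k}\Big)^2\ge\frac14\prod_{k=2}^n\Big(1-\frac1k\Big)=\frac1{4n},$$
so $1/q\le2\sqrt{|F_z|}$. $\square$

### A.3 General structured prediction learning bounds

*Proof of Theorem 1.* Let $\ell_h$ be either loss (1). If $\mathsf h(x)\ne y$, the choice $y'=\mathsf h(x)$ makes the square bracket in (1) nonnegative. Thus $\mathsf L(\mathsf h(x),y)\le\ell_h(z)$ for all $z$, and $R(h)\le\bar\ell_h$. For the remaining inequality we may assume $\mathfrak R^G_m(\mathcal H)<\infty$.

Set $W_h=4\mu N_h$, which is odd in $\epsilon$. Since $\Phi^*$ is 1-Lipschitz, Lemma 5 with $w=g-h$ gives
$$\ell_g(z)-\ell_h(z)\le\mu\sup_{y'}|w(x,y')-w(x,y)|\le2\mu\,\mathbb E_\epsilon|N_g-N_h|,$$
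which is condition (2).

For $0\le k\le m$, define the following function of $z_1,\dots,z_k$:
$$V_k=\mathbb E_{z_{k+1},\dots,z_m}\,\mathbb E_{\epsilon_{k+1},\dots,\epsilon_m}\sup_h\Big[\sum_{i\le k}\big(\bar\ell_h-\ell_h(z_i)\big)+\sum_{i>k}W_h(z_i,\epsilon_i)\Big].$$
The inner expectation is a finite average and is at least $-kM$, so the examples may be integrated in any order. The endpoints are
$$V_0=4\mu m\,\mathfrak R^G_m(\mathcal H),\qquad V_m=\sup_h\sum_{i=1}^m\big(\bar\ell_h-\ell_h(z_i)\big).$$

Fix $z_1,\dots,z_{k-1}$. Apply Lemma 4 with $U_h$ equal to the sum of the terms with $i\ne k$, and average over the later signs and examples. This gives $\mathbb E_{z_k}V_k\le V_{k-1}$. Moreover, changing $z_k$ changes $V_k$ by at most $M$, because $0\le\ell_h\le M$. By induction every $V_k$ is finite, and Hoeffding's lemma yields
$$\mathbb E_{z_k}e^{tV_k}\le e^{tV_{k-1}+t^2M^2/8}.$$
Iterate this inequality and apply Markov's inequality with $t=4r/(mM^2)$:
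$$\Pr[V_m>V_0+r]\le e^{-tr+mt^2M^2/8}=e^{-2r^2/(mM^2)}.$$
For $r=M\sqrt{m\log(1/\delta)/2}$, the right-hand side is $\delta$. Dividing $V_m\le V_0+r$ by $m$ proves the theorem. $\square$

**Empirical complexities.** The variant of the theorem with $\widehat{\mathfrak R}^G_S$ also follows from (3). Taking the supremum over $g$ and $h$ there gives $\mathbb E_\sigma\sup_h[U_h+2\sigma\ell_h(z)]\le A(z)$ for a uniform sign $\sigma$. Applying this to each example in turn, we get
$$Q_S:=\frac2m\,\mathbb E_\sigma\sup_h\sum_{i=1}^m\sigma_i\ell_h(z_i)\le4\mu\,\widehat{\mathfrak R}^G_S(\mathcal H).$$
For this variant only, we use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3). It states that, with probability at least $1-\delta$, all $h$ satisfy $\bar\ell_h\le\frac1m\sum_i\ell_h(z_i)+Q_S+3M\sqrt{\log(2/\delta)/(2m)}$.

### A.4 Optimality

*Proof of Proposition 2.* Take $\mathcal Y=\{\pm1\}$, one factor and the zero-one loss, so that $M=1$ and the two margin losses coincide. Let $x$ be uniform on a set $\mathcal X$ of $m^2$ points, and let $y=1$ always. For $\eta>0$, let $\mathcal H$ consist of all functions $h(x,y')=y'b(x)/2$ with $b\colon\mathcal X\to\{-\eta,\rho\}$.

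Then $N_h=\xi\,b(x)$, where $\xi$ equals $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$. Maximizing each term separately gives $\mathfrak R^G_m(\mathcal H)\le(\rho+\eta)/4$.

For any sample, take $b=\rho$ on the sample and $b=-\eta$ elsewhere. This hypothesis has empirical margin loss $0$ and $R(h)\ge1-1/m$. A bound with constant $C\ge0$ therefore requires
$$1-\frac1m\le\frac{C(\rho+\eta)}{4\rho}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$
Letting $m\to\infty$ and $\eta\to0$ gives $C\ge4$. $\square$

**The two lines cannot share one event.** Take $m=\rho=1$, one input $x$, a uniform label in $\{0,1\}$, and losses $\mathsf L(1,0)=0.1$ and $\mathsf L(0,1)=0.001$. Let $\mathcal H$ contain one hypothesis, with $h(x,0)-h(x,1)=0.1$, so that the complexity is zero. If the sampled label is $0$, the additive gap is $0.05$. If it is $1$, the multiplicative gap exceeds $0.044$. For $\delta=0.8$ the confidence term is below $0.034$, so one of the two lines always fails, whatever the constant. A union bound gives both lines together with $\log(2/\delta)$.

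### A.5 VRM structured prediction learning bounds

We use the sampling argument of Schapire et al. (1998), as do Cortes et al. (2016).

*Proof of Theorem 3.* The shift $\tau\rho$ does not affect the verification of (2), so the deviation bound of Appendix A.3 holds for $\ell^{1/2}$. For $\kappa\in\{1,\dots,p\}^n$, the class $\frac1n\sum_jH_{\kappa_j}$ has complexity $\frac1n\sum_j\mathfrak R^G_m(H_{\kappa_j})$. Apply the deviation bound to each of these classes with confidence parameter $\delta/p^n$, and fix a sample for which all $p^n$ bounds hold.

Given $\varphi$, let $g$ be the average of $n$ hypotheses drawn independently from the $h_t$ with probabilities $\alpha_t$. Averaging over $g$ gives
$$\mathbb E_g\Big[\mathbb E_z\,\ell^{1/2}_g(z)-\frac1m\sum_i\ell^{1/2}_g(z_i)\Big]\le4\mu\sum_t\alpha_t\,\mathfrak R^G_m(H_{k_t})+M\sqrt{\frac{n\log p+\log(1/\delta)}{2m}}.\tag{4}$$

Fix $z=(x,y)$. For each $y'$, the difference $g(x,y')-g(x,y)$ is an average of $n$ independent variables in $[-1,1]$, with mean $\varphi(x,y')-\varphi(x,y)$. By Hoeffding's inequality, a deviation of more than $\rho/2$ in a given direction has probability at most $\gamma=e^{-n\rho^2/8}$.

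Let $\hat y$ be the prediction of $\varphi$ at $x$. Unless there is such a downward deviation at $y'=\hat y$, we have $\mathsf L(\hat y,y)\le\ell^{1/2}_g(z)$. Unless there is such an upward deviation at some $y'\ne y$, we have $\ell^{1/2}_g(z)\le\ell^1_\varphi(z)$. Therefore
$$\mathsf L(\hat y,y)-M\gamma\le\mathbb E_g\,\ell^{1/2}_g(z)\le\ell^1_\varphi(z)+(c-1)M\gamma.$$
The left-hand side of (4) is thus at least $R(\varphi)-\widehat R_{S,\rho,1}(\varphi)-cM\gamma$. The choice of $n$ gives $c\gamma\le\frac2\rho\sqrt{\log p/m}$, and the theorem follows. $\square$
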